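# The cost of a fixed cut-off ratio in global jump filtering

Claude

*Autonomous unpublished manuscript*

*Summary.* The global jump filter of Inatsugu and Yoshida deletes the largest studentized increments from a Gaussian quasi-likelihood. When a fixed fraction $\alpha$ is deleted, the resulting estimator has been regarded as slower than $\sqrt n$. We show that its rate is $\sqrt n$ for the moving-window studentizer proposed with the filter, for which only rates below $n^{1/4}$ were known. We obtain its mixed normal limit, with an explicit bias, and that of the global realized volatility. We then ask how much efficiency the deletion must cost. If the model has a free scale factor, no rule for choosing the deleted increments is efficient for the overall level of the volatility, but a suitable global filter is efficient for all other parameters. If the score contains no scale direction, there need be no loss at all, whatever the value of $\alpha$.

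## 1 Introduction

Let $Y$ be a real semimartingale of the form
$$
Y_t=Y_0+\int_0^t b_s\,ds+\int_0^t S(X_s,\theta^*)^{1/2}dw_s+J_t,\qquad t\in[0,1],\tag{1.1}
$$
where $X$ is a covariate process and $J$ is a pure jump process with finitely many jumps. The pair $(X,Y)$ is observed at $t_j=jh$, $h=1/n$, and $\theta^*$ is to be estimated.

Without jumps, the Gaussian quasi-maximum likelihood estimator (QMLE) is asymptotically mixed normal at rate $\sqrt n$ (Genon-Catalot and Jacod [2]). An estimator with the same limit will be called *efficient*. To deal with jumps, Inatsugu and Yoshida [5] divide each squared increment by a preliminary volatility estimate, which we call the *studentizer*, and delete the largest $\alpha n$ ratios.

For fixed $\alpha$ they prove every rate $n^\beta$ with $\beta<\gamma_0$, where $n^{-\gamma_0}$ is the precision of the studentizer. Their moving-window studentizer has $\gamma_0=1/4$. They describe the fixed-$\alpha$ estimator as not attaining the optimal rate, and recover that rate by letting $\alpha\to0$ or by a one-step correction. Their later paper [6] on the global realized volatility likewise pairs a fixed ratio with rate bounds and a shrinking ratio with mixed normality.

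What does a fixed $\alpha$ actually cost? We give three answers.

1. **It does not cost the rate.** With the moving-window studentizer, both estimators satisfy a stable limit theorem at rate $\sqrt n$ (Theorem 3.1).
2. **The exponent $\gamma_0$ is nevertheless sharp** if only the precision of the studentizer is known (Theorem 4.1). What matters to first order is the time covariance between its error and the score.
3. **The unavoidable loss of efficiency lies in one direction.** In a scale model, every selection of $(1-\alpha)n$ increments obeys a lower bound for the level of the volatility (Theorem 5.1). A global filter attains this bound and is efficient for all remaining parameters (Theorem 5.2).

The closest limit theorem we know is that of Todorov and Tauchen [13] for the empirical distribution of studentized increments. They use disjoint blocks shorter than $\sqrt n$, leave each increment out of its own studentizer, and reach rates arbitrarily close to $\sqrt n$. Here the windows overlap, have length of order $\sqrt n$, and contain both the increment and its future. Jacod and Rosenbaum [8] found biases of the same origin as ours for smooth functionals of spot volatility estimates. Eguchi and Masuda [1] obtain rate $\sqrt n$ with a fixed tuning parameter for density-power contrasts, which involve neither ranks nor a studentizer.

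For constant volatility and no studentizer, the problem reduces to the trimmed mean (Stigler [12]). In linear regression, trimmed estimators are known to depend on the preliminary fit (Ruppert and Carroll [11], He and Portnoy [3], Johansen and Nielsen [9]). Theorem 4.1(a) is the analogue of that fact for volatility.

Section 2 sets out the model and three basic lemmas. Sections 3 and 4 treat local and parametric studentizers, respectively. Section 5 concerns efficiency, and Section 6 lists what remains open.

## 2 Global filter with a fixed cut-off ratio

### 2.1 Model structure and assumptions

Let $W$ be a multi-dimensional Wiener process on $(\Omega,\mathcal F,(\mathcal F_t),P)$ with first coordinate $w$. Let $\mathcal I_0$ be the class of càdlàg adapted processes. For $k\ge1$, let $\mathcal I_k$ consist of the processes
$$
H_t=H_0+\int_0^tH^\flat_s\,ds+\int_0^tDH_s\cdot dW_s+\sum_{s\le t}\Delta H_s
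$$
with finitely many jumps and with $H^\flat,DH\in\mathcal I_{k-1}$. By Itô's formula, these classes are stable under smooth maps. Put
$$
S_t=S(X_t,\theta^*)=\sigma_t^2,\qquad \ell_t=\log S_t,\qquad v=D\ell,\qquad g_t=\partial_\theta\log S(X_t,\theta^*).
$$
Write $\bar G=\int_0^1G_t\,dt$ for a process $G$, and set
$$
\mathcal G=\int_0^1g_tg_t^\top dt,\qquad \mathcal C=\mathcal G-\bar g\bar g^\top .
$$
The efficient covariance is $2\mathcal G^{-1}$. We assume the following throughout.

**[A1]** $X\in\mathcal I_0$, $b\in\mathcal I_1$, $g\in\mathcal I_2$ and $\ell\in\mathcal I_3$. The adapted process $J$ has finitely many jumps a.s.

**[A2]** $\Theta$ is a bounded open set containing $\theta^*$. The function $S$ is positive and continuous for $\theta\in\bar\Theta$, with jointly continuous $\theta$-derivatives up to order two in $\Theta$. Almost surely, $\mathcal G$ is invertible and $\theta^*$ is the unique minimizer on $\bar\Theta$ of
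$$
\int_0^1\{S_t/S(X_t,\theta)+\log S(X_t,\theta)\}\,dt .
$$

Condition [A1] holds for finitely active jump-diffusions with smooth coefficients. It allows leverage and common jumps of $X$ and $Y$, and does not restrict the jump sizes. The last part of [A2] follows from Condition $[F3^\flat]$ of [5].

### 2.2 Quasi-likelihood function and studentizers

Fix $\alpha\in(0,1)$. Let $Z\sim N(0,1)$, let $F$ be the law of $Z^2$, and define
$$
p=1-\alpha=P[Z^2\le c],\qquad q=E[Z^21_{\{Z^2\le c\}}],\qquad a=\frac cq-\frac1p>0,\qquad \lambda=\sqrt{\frac c{2\pi}}\,e^{-c/2},
$$
$$
\psi(x)=\frac{x\wedge c-E[Z^2\wedge c]}q,\qquad \mathsf v_\alpha=\operatorname{Var}\psi(Z^2).
$$
Gaussian integration by parts gives $\operatorname{Cov}(\psi(Z^2),Z^2)=2$. Since $\psi$ is not affine, $\mathsf v_\alpha>2$. For $\alpha=0.05,\,0.2,\,0.5$ its values are about $2.28,\,3.19,\,6.52$.

Write $H_{[j]}=H_{t_{j-1}}$ for a process $H$, and put
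$$
x_j=h^{-1}(\Delta_jY)^2,\qquad V_j=x_j/S_{[j]},\qquad Z_j=h^{-1/2}\Delta_jw .
$$
Given positive studentizers $\bar S_j$, the filter of [5] retains
$$
\mathcal J_n=\big\{j:\ \#\{i:\ x_i/\bar S_i>x_j/\bar S_j\}\ge\alpha n\big\}.
$$
For every set $A=\{j:x_j/\bar S_j\le z\}$, the definition gives
$$
\#A\le pn\ \Rightarrow\ A\subset\mathcal J_n,\qquad \#A>pn\ \Rightarrow\ \mathcal J_n\subset A.\tag{2.1}
$$
Let $\hat x_j=x_j1_{\{|\Delta_jY|<C_*n^{-1/4}\}}$ for a constant $C_*>0$. The $\alpha$-QMLE $\hat\theta_n$ maximizes
$$
\mathbb H_n(\theta)=-\frac12\sum_{j\in\mathcal J_n}\Big\{\frac{\hat x_j}{q\,S(X_{[j]},\theta)}+\frac1p\log S(X_{[j]},\theta)\Big\}\tag{2.2}
$$
over $\bar\Theta$. The global realized volatility is $\mathbb V_n=q^{-1}h\sum_{j\in\mathcal J_n}\hat x_j$.

We next define the local studentizers. Fix $K\ge2$ and divide $\mathbb R_+^K$ into the $K!$ cones given by the orderings of the coordinates. On each cone, let $\Phi$ be a nonnegative linear form not involving the largest coordinate, and let $\Psi$ be a nonnegative constant. At ties, use any adjacent cone. Normalize so that both functions have mean one at $(Z_1^2,\dots,Z_K^2)$. For integers $\kappa=\kappa_n\sim B\sqrt n$, $B>0$, set
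$$
\bar S_j=\frac{\sum_{|i-j|\le\kappa}\Phi(x_{i-K+1},\dots,x_i)}{\sum_{|i-j|\le\kappa}\Psi(x_{i-K+1},\dots,x_i)}.\tag{2.3}
$$
The sums run over observed tuples, and $\bar S_j=1$ if either sum vanishes.

**Example.** Take $\Psi\propto1_{\{x_K\le x_1\wedge\dots\wedge x_{K-1}\}}$ and $\Phi\propto x_K\Psi$. This is the estimator $\hat S_{n,j-1}$ of [5, Example 2.2], with its sums restricted to observed increments. The choice $\Phi\propto x_1\wedge x_2$, $\Psi=1$ gives a local minimum realized volatility. The filter does not depend on the normalizing constants.

Write $H_{(i)}=H_{t_{i-K}}$ for the value of $H$ at the start of the $i$-th tuple. Put
$$
\Phi_i=\Phi(x_{i-K+1},\dots,x_i)/S_{(i)}-1,\qquad \Psi_i=\Psi(x_{i-K+1},\dots,x_i)-1 .
$$
Define $\Phi_i^0,\Psi_i^0$ likewise, with $Z_l^2$ in place of $x_l/S_{(i)}$.

For $k=0,1$, let $\chi_k(x)=(x-c)^k$ and $f_k(y)=E[\chi_k(Z^2)1_{\{Z^2\le ce^y\}}]$. Then
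$$
f_0'(0)=\lambda,\qquad f_0''(0)=\lambda(1-c)/2,\qquad f_1'(0)=0,\qquad f_1''(0)=c\lambda.\tag{2.4}
$$
The effect of retaining a set $A$ is measured by
$$
T_k(G,A)=\sum_jG_{[j]}\big\{\chi_k(V_j)1_A(j)-\chi_k(Z_j^2)1_{\{Z_j^2\le c\}}\big\}.
$$

### 2.3 Basic lemmas

For a family of random variables, $\xi\prec n^\gamma$, or $\xi=\tilde O(n^\gamma)$, means that for some $M$ all members are bounded by $n^\gamma(\log n)^M$ with probability tending to one. For expectations it means a deterministic bound of this form. A *jump* is a jump of $J$ or of one of the $\mathcal I_1$ processes in the representations used.

The exponential martingale inequality and a union bound show that an integrand $\prec n^\gamma$ has Wiener integrals $\prec n^\gamma\sqrt\delta$ over jump-free grid intervals of length $\delta$. We use this repeatedly. By Bernstein's inequality, sums of $m$ consecutive $\Phi_i^0$ or $\Psi_i^0$ are $\prec\sqrt m$.

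Whenever coefficients are frozen at some time, we clip them to $[-\log n,\log n]$. With probability tending to one, this changes nothing.

**Lemma 2.1.** *Let $G\in\mathcal I_0$.*

(a) *$\sum_iG_{(i)}(\Phi_i-\Phi_i^0)=o_p(\sqrt n)$, and likewise for $\Psi$. Over any $O(\sqrt n)$ consecutive indices,*
$$
\sum_i\big(|\Phi_i-\Phi_i^0|+|\Psi_i-\Psi_i^0|\big)\prec1.\tag{2.5}
$$

(b) *If $y_j\in(-\infty,\infty]$ is $\mathcal F_{t_{j-1}}$-measurable, then, summing over jump-free increments,*
$$
\sum_jG_{[j]}\big\{\chi_k(V_j)1_{\{V_j\le ce^{y_j}\}}-\chi_k(Z_j^2)1_{\{Z_j^2\le ce^{y_j}\}}\big\}=o_p(\sqrt n).
$$

*Proof.* We use the parity argument customary for power variations (see [7]), in a form that allows discontinuous functions. Part (b) corresponds to tuples of length one.

On a jump-free tuple, the vector with entries $\Delta_lY/(\sqrt h\,\sigma_{(i)})$ equals $\mathbf Z+\sqrt h\,\mathbf P+\tilde O(n^{-1})$. Here $\mathbf Z=(Z_l)$, and the $l$-th entry of $\mathbf P$ is
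$$
\frac{b_{(i)}}{\sigma_{(i)}}+\frac1{2h}\int_{t_{l-1}}^{t_l}v_{(i)}\cdot(W_t-W_{(i)})\,dw_t .
$$
Each summand compares values of an even function $\varphi$ of at most quadratic growth. This function is locally Lipschitz, with linearly growing constant, off finitely many hyperplanes.

Work conditionally on $\mathcal F_{t_{i-K}}$. Reversing the sign of the Brownian increments reverses $\mathbf Z$ and preserves $\mathbf P$. Hence
$$
E\varphi(\mathbf Z+\sqrt h\mathbf P)=E\varphi(\mathbf Z-\sqrt h\mathbf P).
$$
Condition also on the Brownian bridges of $w$ and on the other coordinates of $W$. Outside an event of probability smaller than any power of $n$, $\mathbf P$ is a quadratic polynomial in $\mathbf Z$ with coefficients $\prec1$. Cut it off smoothly outside $|\mathbf Z|\le\log n$. For $|t|\le\sqrt h$, the map $z\mapsto z+t\mathbf P(z)$ is then a diffeomorphism. It sends the Gaussian density $\mathfrak n$ to
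$$
\mathfrak n-t\operatorname{div}(\mathfrak n\mathbf P)+\tilde O(h)\,\mathfrak n ,
$$
which is at most $2\mathfrak n$ for large $n$. Averaging over $t=\pm\sqrt h$ shows that $\varphi(\mathbf Z+\sqrt h\mathbf P)-\varphi(\mathbf Z)$ has conditional mean $\prec n^{-1}$.

By the density bound, a $\delta$-neighbourhood of the hyperplanes has probability $\prec\delta$. So this difference has second moment $\prec n^{-1/2}$, and the remainders $\tilde O(n^{-1})$ contribute $\tilde O(1)$ in total. Splitting the indices modulo $K$ gives centered sums that are martingales with $L^2$ norm $\prec n^{1/4}$.

Only $O_p(1)$ tuples contain a jump. For large $n$, each has at most one increment containing a jump. It contributes $\tilde O(1)$, because $\Phi$ ignores the largest coordinate. This proves both $o_p(\sqrt n)$ assertions.

For (2.5), a jump-free summand is $\prec n^{-1/2}$ unless two of the $|Z_l|$ in its tuple are within $\tilde O(n^{-1/2})$. By Bernstein's inequality, only $\tilde O(1)$ out of $O(\sqrt n)$ consecutive tuples have this property. ∎

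**Lemma 2.2.** *Suppose that $\max_{j\in\mathcal J_n}V_j=O_p(1)$ and that $\mathcal J_n$ differs from $\{j:Z_j^2\le c\}$ in $o_p(n)$ indices. Then $\hat x_j=x_j$ on $\mathcal J_n$ with probability tending to one, and*
$$
n(\mathcal G+o_p(1))(\hat\theta_n-\theta^*)=\sum_jg_{[j]}\psi(Z_j^2)+a\sum_jg_{[j]}(1_{\mathcal J_n}(j)-p)+\frac{T_1(g,\mathcal J_n)}q .\tag{2.6}
$$

*Proof.* The first claim is immediate. In $\mathbb H_n/n$ we may replace $\mathcal J_n$ by $\{Z_j^2\le c\}$ and $V_j$ by $Z_j^2$. The law of large numbers and equicontinuity in $\theta$ show that $-2\mathbb H_n/n$ converges uniformly to the integral in [A2]. Thus $\hat\theta_n$ is consistent.

In the same way, $-2\partial_\theta^2\mathbb H_n/n$ converges uniformly near $\theta^*$ to a continuous limit, equal to $\mathcal G$ at $\theta^*$. Finally,
$$
2\partial_\theta\mathbb H_n(\theta^*)=\sum_{j\in\mathcal J_n}g_{[j]}\{(V_j-c)/q+a\}.
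$$
This equals the right side of (2.6), since $q\psi(x)=(x-c)1_{\{x\le c\}}+apq$. Taylor's formula completes the proof. ∎

Write $\varsigma^2(\cdot)$ for the long-run variance of a stationary sequence, that is, the sum of all its autocovariances.

**Lemma 2.3.** *Let $\xi_j$ be a centered square-integrable vector function of $(Z_{j-K+1}^2,\dots,Z_j^2)$. For $G\in\mathcal I_0$, the sums $n^{-1/2}\sum_jG_{(j)}\xi_j$ converge $\mathcal F$-stably to $\int_0^1G\,d\mathbb B$, jointly for finitely many $G$. Here $\mathbb B$ is a Brownian motion independent of $\mathcal F$ with the long-run covariance of $\xi$.*

*Proof.* By parity, $\xi$ is uncorrelated with the increments of $W$. The invariance principle for finitely dependent sequences gives joint convergence of the partial sums and $W$ to $(\mathbb B,W)$, with independent components. The partial sums are $\sigma(W)$-measurable, so the convergence is $\mathcal F$-stable.

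Now localize $G$ and approximate it by adapted step processes. Since $\xi_j$ is independent of $\mathcal F_{t_{j-K}}$, the error is controlled by the $L^2(dt\,dP)$ distance. ∎

## 3 Local studentizers

### 3.1 Limit theorem

Put
$$
\phi_j=\Phi_j^0-\Psi_j^0,\qquad \eta_j=1_{\{Z_j^2\le c\}}-p+\lambda\phi_j ,
$$
and write $\psi$ also for the sequence $\psi(Z_j^2)$. With $\rho_\tau=S_\tau/S_{\tau-}$ and oriented inner integrals, define
$$
j_k(\rho)=\int_0^1\!\int_c^{c(1+z(\rho-1)/2)}(x-c)^kF(dx)\,dz,\qquad
\mathcal K_k(G)=B\sum_{0<\tau<1}\{G_{\tau-}j_k(\rho_\tau)+G_\tau j_k(1/\rho_\tau)\}.
$$
The bias is expressed by the linear functionals
$$
\mathcal M(G)=B\lambda\int_0^1\Big\{\frac{5-c}{24}|v_t|^2G_t-\frac14DG_t\cdot v_t\Big\}dt+\mathcal K_0(G),
$$
$$
\mathcal R(G)=\frac{c\lambda}2\int_0^1G_t\Big\{\frac{B|v_t|^2}6+\frac{\varsigma^2(\phi)}{2B}\Big\}dt+\mathcal K_1(G),
$$
and $\mathcal M^\circ(G)=\mathcal M(G)-\bar G\mathcal M(1)$. They act componentwise on vectors. Below, $\zeta$ is a standard Gaussian vector or scalar independent of $\mathcal F$.

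**Theorem 3.1.** *Let $\bar S_j$ be given by (2.3). Then, $\mathcal F$-stably,*
$$
\sqrt n(\hat\theta_n-\theta^*)\to\mathcal G^{-1}\Big\{a\mathcal M^\circ(g)+\frac{\mathcal R(g)}q+\Sigma^{1/2}\zeta\Big\},\qquad
\Sigma=\mathsf v_\alpha\bar g\bar g^\top+\varsigma^2(\psi+a\eta)\,\mathcal C .
$$
*Moreover, with $\mathrm{IV}=\int_0^1S_t\,dt$,*
$$
\sqrt n(\mathbb V_n-\mathrm{IV})\to\frac{c\mathcal M^\circ(S)+\mathcal R(S)}q+\Big\{\mathsf v_\alpha \mathrm{IV}^2+\varsigma^2\Big(\psi+\frac cq\eta\Big)\int_0^1(S_t-\mathrm{IV})^2dt\Big\}^{1/2}\zeta .
$$
*The second assertion needs neither a parametric form for $S$ nor observations of $X$.*

**Remark.** By homogeneity, the long-run covariance of $\phi_j$ with $Z_j^2$ is $2$. Since $q-p=-2\lambda$, that of $\eta_j$ is $0$. Hence $\varsigma^2(\phi)\ge2$ and $\Sigma\ge2\mathcal G$, so the rate is exactly $\sqrt n$. Also $\mathcal R(1)>0$, because $j_1\ge0$.

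### 3.2 Global filtering lemmas

Put $e_j=\log(\bar S_j/S_{[j]})$ and $A(u)=\{j:V_j\le c\exp(e_j+u/\sqrt n)\}$. The main work is the following expansion.

**Proposition 3.2.** *There is a deterministic constant $m$ such that, for each $u\in\mathbb R$ and $G\in\mathcal I_2$,*
$$
n^{-1/2}T_0(G,A(u))=\lambda n^{-1/2}\sum_jG_{(j)}\phi_j+(\lambda u+m)\bar G+\mathcal M(G)+o_p(1),
$$
$$
n^{-1/2}T_1(G,A(u))=\mathcal R(G)+o_p(1).
$$

The difficulty is that $e_j$ depends on $Z_j$ and on the future, and that about $n^{3/4}$ increments are misclassified. We first replace the data locally by explicit functions of $W$.

Partition the indices into consecutive blocks $I$ of length $\kappa$, with a possibly shorter last block. The *span* of $I$ is $[s,s']=[t_{\min I-\kappa-K},\,t_{\max I+\kappa}]$. A block is *clean* if its span lies in $[0,1]$ and contains no jump. All but $O_p(1)$ blocks are clean.

For any block with span in $[0,1]$, set $W^s=W-W_s$ and define
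$$
L_t=\ell^\flat_s(t-s)+v_s\cdot W^s_t+\int_s^t(Dv_sW^s_r)\cdot dW_r,
$$
$$
P_i=\frac{b_s}{\sigma_s}+\frac1{2h}\int_{t_{i-1}}^{t_i}v_s\cdot(W_r-W_{[i]})\,dw_r,\qquad
U_i=e^{L_{[i]}/2}(Z_i+\sqrt hP_i).
$$
A *frozen* variable is a function of $W^s$ on the span and of the clipped coefficients at time $s$. It is *odd* if it changes sign with $W^s$. Its conditional mean given $\mathcal F_s$ is then zero.

Spans have length $O(n^{-1/2})$. Thus [A1] gives, on clean spans,
$$
\ell_t-\ell_s-L_t\prec n^{-3/4},\qquad \frac{\Delta_iY}{\sqrt h\,\sigma_s}-U_i\prec n^{-3/4}.\tag{3.1}
$$
Together with (2.5), this gives $e_j\prec n^{-1/4}$ on clean blocks.

The variable $|Z_l|$ is independent of the sign of $Z_l$, of the Brownian bridge on its interval, and of the rest of $W$. Changing only $Z_l$ by $\delta$ adds to $w$ a ramp of height $\sqrt h\,\delta$. This changes $P_l$ by $\tilde O(|\delta|)$ and leaves the other $P_i$ unchanged. It leaves $L_t$ unchanged for $t\le t_{l-1}$, and for $t\ge t_l$ it changes $L_t$ by
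$$
v_s^1\sqrt h\,\delta+\tilde O(|\delta|n^{-3/4}),\tag{3.2}
$$
where $v^1$ is the first coordinate of $v$. A superscript $(l)$ will mean that $|Z_l|$ has been *reset* to $\sqrt c$.

The bounds on frozen variables, including the frozen version of (2.5), hold conditionally on $\mathcal F_s$ outside an event of probability smaller than any power of $n$. They hold simultaneously when any two $Z_l$ are given arbitrary values in $[-\log n,\log n]$. We may therefore use them inside expectations.

In particular, $\partial U_l/\partial Z_l=1+o(1)$ and $\partial U_i/\partial Z_l=o(1)$ for $i\ne l$. Integrating over $Z_l$ gives, for $\delta\ge n^{-1}$,
$$
P\big[\,\big||U_i|-|U_l|\big|\le\delta\ \big|\ \mathcal F_s\big]\prec\delta .\tag{3.3}
$$
This remains true after an index other than $l$ has been reset.

**Lemma 3.3.** (a) *If $\Xi_I$ are frozen variables with $E[\Xi_I^2|\mathcal F_s]\prec n^{1/4}$, then*
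$$
\sum_{I\text{ clean}}(\Xi_I-E[\Xi_I|\mathcal F_s])=o_p(\sqrt n).
$$
(b) *If $\omega_j$ are frozen variables with $E[\omega_j^2|\mathcal F_s]\prec n^{-3/4}$ and $G\in\mathcal I_1$, then, summing over clean blocks,*
$$
\sum_jG_{[j]}\omega_j=\sum_jG_sE[\omega_j|\mathcal F_s]+o_p(\sqrt n).
$$

*Proof.* Blocks whose positions differ by at least four have non-overlapping spans. The centered sum over all blocks with span in $[0,1]$ therefore splits into four martingales, each with $L^2$ norm $\prec n^{3/8}$. The largest centered term is also $\prec n^{3/8}$, so we may remove the $O_p(1)$ blocks that are not clean. This proves (a).

For (b), replacing $G_{[j]}$ by $G_s$ costs $\tilde O(n\cdot n^{-1/4}\cdot n^{-3/8})$. Then apply (a) to $\Xi_I=G_s\sum_{j\in I}\omega_j$. ∎

### 3.3 Proof of Proposition 3.2

In Steps 1–3, sums over $j$ run over clean blocks.

**Step 1: decoupling the threshold.** Let $\tilde S_j$ be (2.3) computed from the $U_i^2$. Define
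$$
y_j=\frac u{\sqrt n}+\log\tilde S_j^{(j)}-\log\frac{(U_j^{(j)})^2}c .
$$
This variable does not depend on $|Z_j|$, and $y_j\prec n^{-1/4}$. Clip it at $\pm n^{-1/4}(\log n)^M$, with $M$ so large that the clipping is inactive outside the exceptional event.

Let $\nu_j$ count the pairs $i,l$ in the span with $0<|i-l|<K$ and
$$
\big||U_i^{(j)}|-|U_l^{(j)}|\big|\le n^{-3/4}(\log n)^{M'},
$$
where $n^{-3/4}$ is replaced by $n^{-1/4}$ if $j\in\{i,l\}$. Here $M'$ is sufficiently large. The count $\nu_j$ does not depend on $|Z_j|$, and $E\nu_j\prec n^{-1/4}$ by (3.3).

Outside a band $||Z_j|-\sqrt c|\prec n^{-1/4}$, both $1_{A(u)}(j)$ and $1_{\{Z_j^2\le ce^{y_j}\}}$ equal $1_{\{Z_j^2\le c\}}$. Inside the band, (3.1) and (3.2) show that $\Delta_iY/(\sqrt h\sigma_s)-U_i^{(j)}$ is $\tilde O(n^{-3/4})$ for $i\ne j$ and $\tilde O(n^{-1/4})$ for $i=j$. The ordering within a tuple can therefore differ only at pairs counted by $\nu_j$. Hence, inside the band,
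$$
\log\frac{\bar S_j}{S_s}-\log\tilde S_j^{(j)}\prec n^{-3/4}+n^{-1/2}\nu_j,\qquad
\log\frac{x_j}{S_s(U_j^{(j)})^2}=\log\frac{Z_j^2}c+\tilde O(n^{-3/4}).
$$
The two indicators can thus differ only if
$$
|\log(Z_j^2/c)-y_j|\prec n^{-3/4}+n^{-1/2}\nu_j .
$$
Integrating first over $|Z_j|$, we see that the expected number of indices satisfying this inequality is $\prec n^{1/4}$.

The band contains $\tilde O(n^{3/4})$ indices, and $V_j-Z_j^2=2\sqrt hZ_jP_j+\tilde O(n^{-3/4})$. The variable $Z_jP_j1_{\{Z_j^2\le c\}}$ is odd. By Lemma 3.3(b), the clean part of $T_k(G,A(u))$ is therefore
$$
\sum_jG_{[j]}\chi_k(Z_j^2)\big(1_{\{Z_j^2\le ce^{y_j}\}}-1_{\{Z_j^2\le c\}}\big)+o_p(\sqrt n).\tag{3.4}
$$

We now replace these summands by their means over $|Z_j|$. Put $\tilde G_j=G_s+DG_s\cdot W^s_{[j]}$, so that $G_{[j]}-\tilde G_j\prec n^{-1/2}$. Let
$$
\xi_j=\tilde G_j\Big\{\chi_k(Z_j^2)\big(1_{\{Z_j^2\le ce^{y_j}\}}-1_{\{Z_j^2\le c\}}\big)-f_k(y_j)+f_k(0)\Big\}.
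$$
Work conditionally on $\mathcal F_s$. The variable $\xi_j$ has mean zero when integrated over $|Z_j|$ alone, and $E\xi_j^2\prec n^{-1/4}$. For distinct $j,l\in I$, the usual leave-two-out identity gives
$$
E[\xi_j\xi_l]=E\big[(\xi_j-\xi_j^{(l)})(\xi_l-\xi_l^{(j)})\big].
$$
Indeed, each of the three extra products vanishes on integrating over $|Z_j|$ or $|Z_l|$.

Resetting $l$ changes $\tilde G_j$ and $y_j$ by $\tilde O(n^{-1/2})$. For $y_j$, this follows from (3.2) and from (2.5) in both configurations, since only $K$ of the tuples of $Z$'s change. Thus
$$
|\xi_j-\xi_j^{(l)}|\prec n^{-1/2}+1\big\{|\log(Z_j^2/c)-y_j^{(l)}|\le n^{-1/2}(\log n)^{M''}\big\}
$$
for some $M''$. Neither $y_j^{(l)}$ nor $y_l^{(j)}$ depends on $(|Z_j|,|Z_l|)$. Integrating over these two independent variables yields $|E\xi_j\xi_l|\prec n^{-1}$.

It follows that $E(\sum_{j\in I}\xi_j)^2\prec n^{1/4}$. By Lemma 3.3(a) and Taylor's formula, (3.4) equals
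$$
f_k'(0)\sum_jG_{[j]}y_j+\frac12f_k''(0)\sum_jG_{[j]}y_j^2+o_p(\sqrt n).\tag{3.5}
$$

**Step 2: the effect of an increment on its own studentizer.** Put
$$
\delta_j=Z_j^{(j)}-Z_j,\qquad \Lambda_j=\sum_{i=j}^{j+K-1}(\phi_i^{(j)}-\phi_i).
$$
Resetting $j$ leaves the earlier $U_i^2$ unchanged. By (3.2), it multiplies the later ones by $\exp(v_s^1\sqrt h\delta_j)$, up to $\tilde O(n^{-3/4})$. The later tuples make up a fraction $1/2+\tilde O(n^{-1/4})$ of the numerator of $\tilde S_j$.

In tuples not containing $j$, the true and the reset orderings differ only at pairs counted by $\nu_j$. In the $K$ tuples containing $j$, the kernels agree with their Gaussian versions up to $\tilde O(n^{-1/4})$. The exception is a near-tie of that order among the $|Z_i|$ or the $|Z_i^{(j)}|$, which has probability $\prec n^{-1/4}$. Consequently
$$
y_j-e_j=\frac u{\sqrt n}+\frac{\Lambda_j}{2\kappa}+\sqrt h\Big(\frac{v_s^1\delta_j}2-\frac{2P_j^{(j)}}{Z_j^{(j)}}\Big)+R_j,\qquad\sum_j|R_j|\prec n^{1/4}.
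$$
The expression in parentheses is odd, and $E\Lambda_j$ is a constant. Lemma 3.3(b) gives
$$
\sum_jG_{[j]}(y_j-e_j)=\sqrt n\Big(u+\frac{E\Lambda_j}{2B}\Big)\bar G+o_p(\sqrt n),\qquad\sum_j|y_j^2-e_j^2|\prec n^{1/4}.\tag{3.6}
$$

**Step 3: expansion of $e_j$.** Let $\langle\cdot\rangle_j$ denote the average over $|i-j|\le\kappa$. We first claim that, for $H\in\mathcal I_2$,
$$
\langle(H_{(i)}-H_{[j]})\Phi_i\rangle_j=DH_s\cdot\langle(W_{(i)}-W_{[j]})\Phi_i^0\rangle_j+\tilde O(n^{-5/8}),\tag{3.7}
$$
where the leading term is odd and $\prec n^{-3/8}$. The same holds for $\Psi$.

To see this, replace $\Phi_i$ by $\Phi_i^0$ using (2.5), and cut the window into pieces of about $n^{1/4}$ indices. On each piece, $\sum\Phi_i^0\prec n^{1/8}$. The process $W^s$ is $\prec n^{-1/4}$ and oscillates by $\tilde O(n^{-3/8})$ on a piece. The remainder $H-H_s-DH_s\cdot W^s$ is $\prec n^{-1/2}$ and oscillates by $\tilde O(n^{-5/8})$ on a piece. These bounds prove the claim.

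Put $d_i=\ell_{(i)}-\ell_{[j]}$ and $\tilde d_i=v_s\cdot(W_{(i)}-W_{[j]})$. Then
$$
e_j=\log\langle e^{d_i}(1+\Phi_i)\rangle_j-\log\langle1+\Psi_i\rangle_j .
$$
Taylor's formula, (2.5), and (3.7) with $H=S$ give
$$
e_j=\langle d_i\rangle_j+\langle\Phi_i-\Psi_i\rangle_j+\langle\tilde d_i\Phi_i^0\rangle_j+Q_j+\tilde O(n^{-5/8}),\tag{3.8}
$$
$$
Q_j=\tfrac12\big\{\langle\tilde d_i^2\rangle_j-\langle\tilde d_i+\Phi_i^0\rangle_j^2+\langle\Psi_i^0\rangle_j^2\big\},\qquad
e_j^2=\langle\tilde d_i+\phi_i\rangle_j^2+\tilde O(n^{-3/4}).
$$
Conditionally on $\mathcal F_s$,
$$
E\langle\tilde d_i^2\rangle_j\sim\frac{\kappa h|v_s|^2}2,\qquad E\langle\tilde d_i\rangle_j^2\sim\frac{\kappa h|v_s|^2}6,\qquad 2\kappa\,E\langle\phi_i\rangle_j^2\to\varsigma^2(\phi).
$$
The last relation has analogues for $\Phi^0$ and $\Psi^0$. Products of $\tilde d$ with these sequences are odd. By Lemma 3.3(b), the third term of (3.8) is negligible after summation, and
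$$
n^{-1/2}\sum_jG_{[j]}Q_j\to\int_0^1G_t\Big\{\frac{B|v_t|^2}6+\frac{\varsigma^2(\Psi^0)-\varsigma^2(\Phi^0)}{4B}\Big\}dt,\tag{3.9}
$$
$$
n^{-1/2}\sum_jG_{[j]}e_j^2\to\int_0^1G_t\Big\{\frac{B|v_t|^2}6+\frac{\varsigma^2(\phi)}{2B}\Big\}dt\tag{3.10}
$$
in probability.

It remains to sum the first two terms of (3.8). The clean indices form $O_p(1)$ runs.

For the second term, (3.7) and Lemma 3.3(b) let us move the weight inside the average as $G_{(i)}$. After exchanging sums, each tuple has total weight one, except on $O_p(1)$ stretches of length $O(\kappa)$. There the weights are piecewise linear and lie in $[0,1]$. By (2.5), the partial sum bound and summation by parts, these stretches contribute $\tilde O(n^{1/4})$. Lemma 2.1(a) now gives
$$
\sum_jG_{[j]}\langle\Phi_i-\Psi_i\rangle_j=\sum_{i=K}^nG_{(i)}\phi_i+o_p(\sqrt n).\tag{3.11}
$$

For the first term, replacing $\ell_{(i)}$ by $\ell_{[i]}$ changes each average by $\tilde O(n^{-3/4})$, by telescoping. Pairs $(i,j)$ with $i$ outside the run of $j$ contribute $\tilde O(n^{1/4})$. Symmetrizing the remaining pairs and using Lemma 3.3(b), we obtain
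$$
\begin{aligned}
\sum_jG_{[j]}\langle d_i\rangle_j&=-\frac12\sum_j\big\langle(G_{[i]}-G_{[j]})(\ell_{[i]}-\ell_{[j]})\big\rangle_j+\tilde O(n^{1/4})\\
&=-\frac\kappa4\int_0^1DG_t\cdot v_t\,dt+o_p(\sqrt n).
\end{aligned}\tag{3.12}
$$

**Step 4: blocks that are not clean.** These contain $O_p(\kappa)$ indices. By (2.5) and the partial sum bound, uniformly in $j$,
$$
e_j=\log(\langle S_{(i)}\rangle_j/S_{[j]})+o_p(1),
$$
where the average is over observed tuples. In particular, $\max_j|e_j|=O_p(1)$.

Suppose $j$ lies $(1-z)\kappa$ indices before a jump time $\tau\in(0,1)$ of $S$, with $z\in[0,1]$. Then $e_j=\log(1+z(\rho_\tau-1)/2)+o_p(1)$. After $\tau$, the same holds with $1/\rho_\tau$. At all other indices $e_j=o_p(1)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the empirical distributions of $Z_j^2$ over all pieces of $\lceil n^{1/4}\rceil$ consecutive indices converge uniformly to $F$. Also, $V_j-Z_j^2\prec n^{-1/2}$ except at $O_p(1)$ indices, and $V_j=O_p(1)$ uniformly on $A(u)$. A Riemann sum argument shows that these blocks contribute $\sqrt n\,\mathcal K_k(G)+o_p(\sqrt n)$ to $T_k$.

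Finally, insert (3.6) and (3.8)–(3.12) into (3.5), and use (2.4). For $k=0$, the coefficient of $B\lambda|v|^2G$ is $1/6+(1-c)/24=(5-c)/24$. The remaining deterministic multiples of $\bar G$ define $m$. For $k=1$, only (3.10) and $\mathcal K_1$ remain. ∎

### 3.4 Proof of Theorem 3.1

If $G\ge0$, both $\sum_{A(u)}G_{[j]}$ and $\sum_{A(u)}G_{[j]}V_j$ increase with $u$. Hence Proposition 3.2 holds uniformly for $u$ in compact sets. A general $G$ is handled by writing $G=(G^2+G+1)-(G^2+1)$.

Taking $G=1$ gives
$$
n^{-1/2}(\#A(u)-pn)=n^{-1/2}\sum_j\eta_j+\lambda u+m+\mathcal M(1)+o_p(1).
$$
Let $u_n=O_p(1)$ be the zero of the right side without its remainder. By (2.1), for each $\varepsilon>0$,
$$
A(u_n-\varepsilon)\subset\mathcal J_n\subset A(u_n+\varepsilon)
$$
with probability tending to one. By the same monotonicity, the expansions hold for $\mathcal J_n$ with $u=u_n$. The constant $m$ cancels, and we obtain
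$$
n^{-1/2}\sum_jG_{[j]}(1_{\mathcal J_n}(j)-p)=n^{-1/2}\sum_j(G_{(j)}-\bar G)\eta_j+\mathcal M^\circ(G)+o_p(1),
$$
$$
n^{-1/2}T_1(G,\mathcal J_n)=\mathcal R(G)+o_p(1).
$$
Here and below, replacing $G_{[j]}$ by $G_{(j)}$ in a martingale sum costs $o_p(\sqrt n)$.

Step 4 verifies the hypotheses of Lemma 2.2. The fluctuating part of (2.6) is
$$
\sum_j\big\{\bar g\,\psi(Z_j^2)+(g_{(j)}-\bar g)(\psi(Z_j^2)+a\eta_j)\big\}.
$$
Apply Lemma 2.3. The cross covariance vanishes because $\int_0^1(g_t-\bar g)dt=0$, and the first assertion follows.

For the second assertion, with probability tending to one,
$$
n\mathbb V_n-\sum_jS_{[j]}=\sum_jS_{[j]}\psi(Z_j^2)+\frac cq\sum_jS_{[j]}(1_{\mathcal J_n}(j)-p)+\frac{T_1(S,\mathcal J_n)}q .
$$
Moreover, $h\sum_jS_{[j]}-\mathrm{IV}=O_p(h)$ by [A1]. The same argument applies. ∎

## 4 Parametric studentizers

We now take $\bar S_j=S(X_{[j]},\tilde\theta_n)$ for a pilot estimator $\tilde\theta_n$, which may depend on all the data.

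**Theorem 4.1.** *Suppose $\tilde\theta_n-\theta^*=O_p(r_n)$, where $n^{-1/2}\le r_n\to0$.*

(a) *The $\alpha$-QMLE satisfies*
$$
\mathcal G(\hat\theta_n-\theta^*)=\frac1n\sum_j\big\{g_{[j]}\psi(Z_j^2)+a(g_{[j]}-\bar g)(1_{\{Z_j^2\le c\}}-p)\big\}+a\lambda\,\mathcal C(\tilde\theta_n-\theta^*)+o_p(r_n).\tag{4.1}
$$

(b) *Let $r_n=n^{-1/2}$, and let $\theta_n^\dagger$ maximize*
$$
\mathbb H_n(\theta)-\frac a2\sum_{j=1}^n(1_{\mathcal J_n}(j)-p)\log S(X_{[j]},\theta).
$$
*Then $\sqrt n(\theta_n^\dagger-\theta^*)\to\mathsf v_\alpha^{1/2}\mathcal G^{-1/2}\zeta$ stably.*

*Proof.* Uniformly in $j$, we have $\log(\bar S_j/S_{[j]})=g_{[j]}\cdot(\tilde\theta_n-\theta^*)+o_p(r_n)$. For fixed $(u,z)$, put
$$
y_j=r_n(u+g_{[j]}\cdot z),\qquad A(u,z)=\{j:V_j\le ce^{y_j}\}.
$$
By Lemma 2.1(b), we may replace $V_j$ by $Z_j^2$ in $T_k(G,A(u,z))$ at a cost of $o_p(\sqrt n)$. The centered sum is then a martingale with predictable variation $O_p(nr_n)$. Therefore
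$$
T_k(G,A(u,z))=nr_nf_k'(0)\int_0^1G_t(u+g_t\cdot z)\,dt+o_p(nr_n).
$$
If $\sup|g|\le M$ and $|z-z_0|\le\varepsilon$, then
$$
A(u-M\varepsilon,z_0)\subset A(u,z)\subset A(u+M\varepsilon,z_0).
$$
Monotonicity and a finite grid thus make the expansion uniform on compact sets.

Take $z=(\tilde\theta_n-\theta^*)/r_n$ and eliminate $u$ by (2.1), as in Section 3.4. This gives $T_1(g,\mathcal J_n)=o_p(nr_n)$ and
$$
\sum_jg_{[j]}(1_{\mathcal J_n}(j)-p)=\sum_j(g_{[j]}-\bar g)(1_{\{Z_j^2\le c\}}-p)+n\lambda\,\mathcal C(\tilde\theta_n-\theta^*)+o_p(nr_n).
$$
Lemma 2.2 now yields (a).

In (b), the added term is $o_p(n)$ uniformly in $\theta$, and so is its second derivative near $\theta^*$. Its score cancels the middle term of (2.6). Lemma 2.3 completes the proof. ∎

**Remark.** Take $\tilde\theta_n=\theta^*+n^{-\gamma_0}z$ with $0<\gamma_0<1/2$. Under Condition $[F1]$ of [5], this studentizer satisfies their Condition $[F2]$ with exponent $\gamma_0$. Yet (4.1) gives
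$$
n^{\gamma_0}(\hat\theta_n-\theta^*)\to a\lambda\,\mathcal G^{-1}\mathcal Cz ,
$$
which is nonzero when $\mathcal Cz\neq0$. So the exponent in [5] cannot be improved under $[F2]$ alone. Theorem 3.1 is faster because the error of a moving window averages out over time.

**Remark.** The estimator of Theorem 3.1 can serve as the pilot in (b). This gives a centered limit and confidence regions using only a fixed $\alpha$. The correction is similar in spirit to the orthogonal scores used in expected shortfall regression [4].

## 5 Efficiency under a fixed cut-off ratio

Let $\mathbf e_1$ be the first coordinate vector. We consider two kinds of model.

**[S]** $\theta=(\theta_1,\vartheta)$ and $S(x,\theta)=e^{\theta_1}S_0(x,\vartheta)$.

**[N]** $\mathcal C$ is invertible a.s.; that is, no linear combination of the components of $g$ is constant in time.

Under [S], the first component of $g$ equals one. Hence $\mathcal G\mathbf e_1=\bar g$ and
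$$
\mathcal G^{-1}\mathcal C=I-\mathbf e_1\bar g^\top .\tag{5.1}
$$
We call $\mathsf L_n=\sqrt n\,\bar g\cdot(\hat\theta_n-\theta^*)$ the *level error*. It is the first-order error in estimating $\int_0^1\log S_t\,dt$. For an efficient estimator, its limit is $N(0,2)$.

### 5.1 A lower bound for every selection rule

In the next theorem, the retained set need not come from a ranking. It may even be chosen with knowledge of $\theta^*$, $w$ and $J$.

**Theorem 5.1.** *Assume [S]. Let $A_n$ be any random index sets with $\#A_n=pn+o_p(\sqrt n)$. Let $\hat\theta_n$ maximize (2.2) with $A_n$ in place of $\mathcal J_n$, and suppose it is $\sqrt n$-consistent. Then*
$$
\mathsf L_n\ge n^{-1/2}\sum_j\psi(Z_j^2)+o_p(1).\tag{5.2}
$$
*In particular, $\hat\theta_n$ is not efficient. If $\mathsf L_n$ converges in law to a variable with mean zero, that variable is $N(0,\mathsf v_\alpha)$.*

*Proof.* Put $\hat V_j=\hat x_j/S(X_{[j]},\hat\theta_n)$. The likelihood equation for $\theta_1$ reads $\sum_{A_n}\hat V_j=(q/p)\#A_n$. We use the inequality
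$$
\hat V_j1_{A_n}(j)\ge c\,1_{A_n}(j)-(c-\hat V_j)_+ ,
$$
which underlies the variational formula for tail means [10]. Summing gives
$$
\sum_{j=1}^n(c-\hat V_j)_+\ge(cp-q)n+o_p(\sqrt n).\tag{5.3}
$$
Except at $O_p(1)$ indices, $\hat V_j=V_je^{-y_j}$ with $y_j=g_{[j]}\cdot(\hat\theta_n-\theta^*)+O_p(n^{-1})$ uniformly. Only $o_p(n)$ of the $V_j$ lie within $O_p(n^{-1/2})$ of $c$. The left side of (5.3) therefore equals
$$
\sum_j(c-V_j)_++\sum_jy_jV_j1_{\{V_j\le c\}}+o_p(\sqrt n)=\sum_j(c-Z_j^2)_++q\sqrt n\,\mathsf L_n+o_p(\sqrt n),
$$
by Lemma 2.1(b) and the law of large numbers. Since $q\psi(x)=cp-q-(c-x)_+$, we obtain (5.2).

Every joint subsequential limit $(\mathsf L,\mathsf N)$ of the two sides of (5.2) satisfies $\mathsf L\ge\mathsf N$ with $\mathsf N\sim N(0,\mathsf v_\alpha)$. As $\mathsf v_\alpha>2$, the upper tail of $\mathsf L$ exceeds that of $N(0,2)$. If $E\mathsf L=0$, then $\mathsf L=\mathsf N$ a.s. ∎

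By Theorem 3.1, the local studentizers exceed the bound (5.2) by $\mathcal R(1)/q>0$. By (4.1), every $\sqrt n$-consistent parametric pilot attains it.

### 5.2 No other loss is necessary

Let $\theta_n^0$ be an estimator satisfying
$$
\mathcal G(\theta_n^0-\theta^*)=\frac1n\sum_jg_{[j]}(Z_j^2-1)+o_p(n^{-1/2}).\tag{5.4}
$$
For example, take the QMLE with $\alpha=0$. Its cap removes the finitely many jumps of $J$, and (5.4) follows from Lemma 2.1(b) with $y_j=\infty$ and the argument of Lemma 2.2.

Let $\theta_n^1$ be the $\alpha$-QMLE with pilot $\theta_n^0$. Define a second pilot by
$$
\tilde\theta_n=\theta_n^0+\frac1{a\lambda}\mathcal Q_n(\theta_n^0-\theta_n^1),\qquad
\mathcal Q_n=\begin{cases}I&\text{under [S]},\\ \hat{\mathcal C}_n^{-1}\hat{\mathcal G}_n&\text{under [N]}.\end{cases}
$$
Here $\hat{\mathcal C}_n$ and $\hat{\mathcal G}_n$ are the Riemann sums for $\mathcal C$ and $\mathcal G$, with the score evaluated at $\theta_n^0$. They are consistent. If $\tilde\theta_n$ is undefined or outside $\Theta$, replace it by $\theta_n^0$.

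**Theorem 5.2.** *Fix any $\alpha\in(0,1)$, and let $\hat\theta_n$ be the $\alpha$-QMLE with pilot $\tilde\theta_n$.*

(a) *Under [N], $\hat\theta_n$ is efficient.*

(b) *Under [S], $\sqrt n(\hat\theta_n-\theta^*)$ converges stably to a centered mixed normal law with conditional covariance*
$$
2\mathcal G^{-1}+(\mathsf v_\alpha-2)\,\mathbf e_1\mathbf e_1^\top .
$$
*The estimator of $\vartheta$ is efficient, and equality holds in (5.2).*

*Proof.* By Theorem 4.1, both pilots are $\sqrt n$-consistent. Subtracting the corresponding expansions (4.1) gives
$$
\hat\theta_n-\theta_n^1=\mathcal G^{-1}\mathcal C\,\mathcal Q_n(\theta_n^0-\theta_n^1)+o_p(n^{-1/2}).
$$
Under [N], it follows that $\hat\theta_n=\theta_n^0+o_p(n^{-1/2})$, which proves (a).

Under [S], (5.1) gives
$$
\hat\theta_n=\theta_n^0+\mathbf e_1\,\bar g\cdot(\theta_n^1-\theta_n^0)+o_p(n^{-1/2}).
$$
Taking first coordinates in (4.1) and (5.4), we obtain
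$$
\hat\theta_n=\theta_n^0+\frac{\mathbf e_1}n\sum_j\{\psi(Z_j^2)-(Z_j^2-1)\}+o_p(n^{-1/2}).
$$
The summands are uncorrelated with $Z_j^2-1$ and have variance $\mathsf v_\alpha-2$. Lemma 2.3 gives the stated limit. Multiplying the last display by $\bar g^\top$ gives equality in (5.2). ∎

The pilot in Theorem 5.2 uses an efficient estimator, so the construction is not a shortcut for computing one. Its purpose is to show that Theorem 5.1 describes the only obstruction. Even after most increments have been deleted, the unmodified contrast (2.2) can estimate $\vartheta$ as precisely as the full sample does.

## 6 Further topics and future work

Our results concern a scalar response and convergence in law, and [A1] asks for more smoothness than [5]. We have not proved convergence of moments at rate $\sqrt n$. That would require a polynomial type large deviation inequality for (2.2) without annealing.

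The proof of Theorem 5.1 uses only a likelihood equation for a scale factor. This suggests that a multivariate model with separately filtered blocks loses one direction for each freely scaled block. It would also be useful to estimate the bias in Theorem 3.1 without a parametric model, in order to obtain confidence intervals from the global realized volatility.
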